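# THE COMPUTATIONAL VALUE OF REDUNDANT WIDTH IN BAYESIAN QUADRATIC NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

What does a Bayesian quadratic network gain from neurons that do not enlarge its function class? We show that they control the worst-case difficulty of sampling its posterior. Let $W\in\mathbb R^{d\times m}$ have density proportional to $e^{-V(WW^\top)}$ with $V$ convex, and let $\bar A=\mathbb EWW^\top$. For $m\ge d+1$, functions of the predictor satisfy a log-Sobolev inequality with rate $\max\{(m-d-1)/\|\bar A\|_{\rm op},\,2/\operatorname{tr}\bar A\}$, whatever the data or temperature. The bound is optimal at $m=d+1$, and its coefficient $m-d-1$ is optimal to within $2/d$. Up to a universal factor, the same rate holds for all functions of the weights. At $m=d$ the function class is unchanged and there are still no spurious local minima. Nevertheless, Langevin dynamics can take exponential time, and both sampling and approximating the posterior mean are NP-hard. The first redundant neuron thus removes a computational barrier. The main tool is a pointwise comparison between the moment-map Stein kernel of the posterior and a Wishart kernel.

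## 1 INTRODUCTION

A quadratic network with weights $W\in\mathbb R^{d\times m}$ predicts through $A=WW^\top$. At $m=d$ it represents every positive semidefinite (PSD) matrix, and a smooth convex loss has no spurious local minima in $W$ (Journée et al., 2010). Anonymous (2026) show that further width carries a statistical price. Factor volume contributes the weight $(\det A)^\alpha$, where $\alpha=(m-d-1)/2$. For a rank-$r$ teacher and $m\ge d+1$, this weight raises the leading posterior-mean risk by $\sigma^2\alpha(d-r)/n$. We ask what that price buys, and whether their critical width $m=d+1$ has an algorithmic meaning.

The answer involves the same exponent. For every data set and temperature, Langevin dynamics started from the Gaussian prior has laws $\nu_t$ satisfying

$$\mathrm{KL}(\nu_t\|\pi)\le e^{-2\kappa t}\,\mathrm{KL}(\nu_0\|\pi),\qquad \kappa=\max\Big\{\frac{m-d-1}{\|\bar A\|_{\rm op}},\ \frac{2}{\operatorname{tr}\bar A}\Big\},\tag{1}$$

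provided $m\ge d+1$. Here $\pi$ is the posterior and $\bar A$ is its mean predictor.

**The rate and its consequences.** When $V$ is linear, $\pi$ is Gaussian and its log-Sobolev rate is $m/\|\bar A\|_{\rm op}$. Equation (1) says that an arbitrary convex loss costs at most $d+1$ neurons in this formula (Theorem 3.1). Some losses cost essentially that much (Proposition 4.1). Once $m\ge2d+2$, linear functions of the weights determine the spectral gap and log-Sobolev rate up to a universal factor, although $\pi$ need not be log-concave (Theorem 3.2).

**A transition that the landscape does not show.** At $m=d$ the exponent is $\alpha=-1/2$. Factor volume then favors small determinants, and this preference can encode a satisfiability problem among exact interpolants (Theorem 5.1). One more neuron gives polynomial mixing time on the same data.

**Relation to earlier work.** Log-Sobolev bounds for wide networks usually involve the loss or the sample size. The mean-field bounds of Chewi et al. (2024) depend on temperature and on regularity constants of the loss. Tiwary et al. (2026) treat two-layer posteriors when $m/n^2$ is large. Those results cover other activations; ours gives an exact width threshold for the quadratic one. For factorized matrices, Moitra & Risteski (2020) study mixing near an orbit of minimizers, and Li & Erdogdu (2023) study low-temperature dynamics on products of spheres. The radial inequality of Bobkov (2003) is a precedent for $d=1$, and Bailly et al. (2026) prove a log-Sobolev inequality for Wishart laws.

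Recent dimension-free inequalities for log-concave measures (Balasubramanian & Kasiviswanathan, 2026; OpenAI, 2026) do not apply to $\pi$. In fact, Section 4 shows that a spectral-gap bound by the inverse covariance fails by a factor of order $d^2$ at critical width.

Our proof builds on the moment-map geometry of Klartag (2014) and Kolesnikov (2014), read as a Stein kernel by Fathi (2019). Klartag bounds this kernel by a constant, using the maximum principle of Caffarelli (2000). Kolesnikov & Milman (2016) obtain weighted inequalities on the orthant for monotone potentials. The new step is a comparison function that is linear in $A$ and requires no monotonicity of $V$.

Separations between sampling and optimization (Talwar, 2019) and entropic barriers in unimodal posteriors (Bandeira et al., 2022) are known in other models. Here the separation occurs between two consecutive widths of one architecture.

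## 2 MODEL AND RELAXATION RATES

Let $\mathbb S$ be the symmetric $d\times d$ matrices with the Frobenius inner product. Let $m\ge d$, and let $V$ be a finite convex function on the positive definite cone such that

$$\pi(\mathrm dW)\propto e^{-V(WW^\top)}\,\mathrm dW$$

is a probability measure. The law of $A=WW^\top$ is (Muirhead, 1982, Thm. 2.1.14)

$$\mu(\mathrm dA)\propto(\det A)^\alpha e^{-V(A)}\mathbf 1_{\{A\succ0\}}\,\mathrm dA.\tag{2}$$

For $m\ge d+1$ this law is log-concave, so its mean $\bar A\succ0$ exists. The network posterior of Anonymous (2026) is the case

$$V(A)=\mathcal H(A)+\frac\gamma2\operatorname{tr}A,\qquad \mathcal H(A)=\beta\sum_{i=1}^n(y_i-\langle X_i,A\rangle)^2,\qquad X_i=\frac{x_ix_i^\top-I}{\sqrt2}.\tag{3}$$

Any added weight decay is absorbed into $\gamma>0$.

The log-Sobolev rate $\rho$ and spectral gap $\lambda$ are the largest constants such that

$$\operatorname{Ent}_\pi F^2\le\frac2\rho\,\mathbb E\|\nabla F\|_F^2,\qquad \operatorname{Var}_\pi F\le\frac1\lambda\,\mathbb E\|\nabla F\|_F^2.$$

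Here $\operatorname{Ent}h=\mathbb Eh\log h-\mathbb Eh\log\mathbb Eh$. Test functions are bounded and locally Lipschitz on the full-rank matrices; truncation extends the inequalities to square-integrable ones. Always $\rho\le\lambda$.

We write $\rho_{\rm inv}$ and $\lambda_{\rm inv}$ for the constants restricted to *invariant* functions $F(W)=f(WW^\top)$. These include every prediction, and they satisfy

$$\|\nabla F\|_F^2=4\operatorname{tr}(AG^2),\qquad G=\nabla f(A).\tag{4}$$

Langevin dynamics is $\mathrm dW_t=\nabla\log\pi(W_t)\,\mathrm dt+\sqrt2\,\mathrm dB_t$. The letters $c,C$ denote positive universal constants.

## 3 A MIXING RATE FOR EVERY CONVEX LOSS

We begin with predictions, where the constants are explicit.

**Theorem 3.1 (log-Sobolev inequality for the predictor).** *Let $m\ge d+1$. For every bounded locally Lipschitz $f$ on the positive definite cone, with $G=\nabla f$,*

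$$\operatorname{Ent}_\mu f^2\le\frac4\alpha\,\mathbb E\operatorname{tr}(AG\bar AG)\qquad(\alpha>0),\tag{5}$$

$$\operatorname{Ent}_\mu f^2\le4\operatorname{tr}\bar A\ \mathbb E\operatorname{tr}(AG^2)\qquad(\alpha\ge0).\tag{6}$$

*The variance of $f$ is at most one quarter of either right side. Consequently $\rho_{\rm inv}\ge\kappa$ and $\lambda_{\rm inv}\ge2\kappa$.*

**Theorem 3.2 (all functions of the weights).** *For $m\ge d+1$,*

$$c\kappa\le\rho\le\lambda\le\frac m{\|\bar A\|_{\rm op}}=\frac1{\|\operatorname{Cov}_\pi(W)\|_{\rm op}}.$$

*For $m\ge2d+2$, these quantities agree up to universal factors.*

**Corollary 3.3 (mixing from the prior).** *For the posterior (3) with any data and $m\ge d+1$, Equation (1) holds. Moreover,*

$$\mathrm{KL}(\nu_0\|\pi)\le\mathbb E_{\nu_0}\mathcal H,\qquad \kappa\ge\frac{\gamma\max\{m-d-1,2\}}{dm+\beta|y|^2}.$$

*Proof.* The prior and the dynamics are invariant under right rotations of $W$. Hence $\mathrm d\nu_t/\mathrm d\pi$ is invariant, and the standard entropy-dissipation argument needs only $\rho_{\rm inv}\ge\kappa$. The initial divergence is $\mathbb E_{\nu_0}\mathcal H+\log\mathbb E_{\nu_0}e^{-\mathcal H}$, and $\mathcal H\ge0$. Finally, put $f_i=\langle X_i,A\rangle$. The Euler identity of Anonymous (2026, Sec. C.4) gives

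$$dm=\gamma\operatorname{tr}\bar A+4\beta\,\mathbb E\sum_i(f_i^2-y_if_i)\ge\gamma\operatorname{tr}\bar A-\beta|y|^2.\qquad\square$$

**What the statistical cost buys.** In the fixed-dimensional limit of Anonymous (2026) with teacher $A_*\ne0$, the mean $\bar A$ converges in probability to $A_*$. Each neuron adds $\sigma^2(d-r)/(2n)$ to the leading risk. It also adds $1/\|A_*\|_{\rm op}$ to the limit of the first rate in (1).

**Mechanism.** The Brascamp–Lieb inequality applied to (2) gives $\operatorname{Var}f\le\alpha^{-1}\mathbb E\operatorname{tr}(AGAG)$. This bound is quadratic in the unbounded matrix $A$, whereas the Langevin energy (4) is linear in it. We need to replace one copy of $A$ by its mean and to pass from variance to entropy.

The moment map supplies a kernel $\tau(A)$ with $\operatorname{Ent}f^2\le4\mathbb E\langle G,\tau G\rangle$. We compare it with

$$S_AH=\tfrac12(AH\bar A+\bar AHA).$$

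The kernel satisfies $(\mathcal L+1)\tau\succeq\tau(\nabla^2U)\tau$, where $U$ is the potential of $\mu$ and $\mathcal L$ is a diffusion operator. The operator $\mathcal L+1$ sends each linear function of $A$ to its value at $\bar A$. Curvature of $-\alpha\log\det A$ then makes $S/\alpha$ a supersolution, and a maximum principle gives $\tau\preceq S/\alpha$. At $\alpha=0$, a third-derivative term takes the place of this curvature. Appendix A carries out the argument on smooth approximations, and Appendix B treats the rotational directions.

## 4 CALIBRATING THE RATE

**Proposition 4.1 (worst-case constants).** *For $m\ge d+1$,*

$$\max\{m-d-1,\,2/d\}\le\inf_V\rho_{\rm inv}\|\bar A\|_{\rm op}\le m-d-1+2/d.$$

*The same bounds hold with $\lambda_{\rm inv}/2$ in place of $\rho_{\rm inv}$.*

*Proof.* Theorem 3.1 gives the lower bounds. For the upper bounds, put $T=\operatorname{tr}A$ and take

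$$V_s(A)=T/2+s\|A-(T/d)I\|_F^2.$$

Rescale the traceless part by $\sqrt s$ and let $s\to\infty$. Since $\det A\le(T/d)^d$, dominated convergence shows that $T$ converges in law to $\chi^2_k$, where $k=2\alpha d+2$. It also gives convergence of $\mathbb ET^je^{\theta T/2}$ for $j\ge0$ and $\theta<1$. By conjugation invariance, $\bar A\to(k/d)I$, and $k/d=m-d-1+2/d$.

For $F=T$, the ratio $\mathbb E\|\nabla F\|_F^2/\operatorname{Var}F$ tends to $4k/(2k)=2$. For $F=e^{\theta T/4}$ with $0<\theta<1$,

$$\frac{2\,\mathbb E\|\nabla F\|_F^2}{\operatorname{Ent}F^2}\longrightarrow\frac{\theta^2}{\theta+(1-\theta)\log(1-\theta)}.$$

This limit tends to $1$ as $\theta\uparrow1$. ∎

At critical width the two bounds coincide. In the limit of the example, the spectral gap is then at most $4/(d\|\bar A\|_{\rm op})$, while linear functions would suggest $(d+1)/\|\bar A\|_{\rm op}$. By Theorem 3.2, the worst case of $\lambda\|\bar A\|_{\rm op}$ has order $1/d$ at width $d+1$, order $1$ at width $d+2$, and order $d$ at width $2d+2$.

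## 5 ONE NEURON BELOW CRITICAL WIDTH

We now keep the function class and remove the last redundant neuron.

**Theorem 5.1 (hardness at $m=d$).** *Consider (3) with $m=d$, $\beta=1/2$ and $\gamma=1$. Restrict to $n\le d^{C}$ inputs in $\{-4,\dots,4\}^d$, labeled exactly by an integer PSD teacher with $\|A_*\|_{\rm op}\le4$.*

*(a) For every sufficiently large $d$ divisible by four, some such data set has $\|\bar A\|_{\rm op}\le5$ and $\lambda_{\rm inv}\le e^{-cd}$.*

*(b) Computing every entry of $\bar A$ to within $1/4$ is NP-hard under Turing reductions.*

*(c) Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm produces, to entrywise accuracy $1/8$, a sample from a law within total variation $1/4$ of $\mu$.*

On all these data sets, Corollary 3.3 gives polynomial mixing time at $m=d+1$. Log-concavity of (2) also makes general log-concave samplers available there (Lovász & Vempala, 2007); that observation is immediate and is not claimed as new.

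**Why a barrier appears.** The data confine $A$ near a family of block-diagonal matrices indexed by a polytope of vectors $z\in[-1,1]^N$. All these matrices interpolate and have equal trace, so $V$ is constant along the family. Each $z_i$ occurs in $L$ blocks of determinant $4-z_i^2$. Factor volume therefore contributes

$$\prod_i(4-z_i^2)^{\alpha L}.$$

For $\alpha=-1/2$, this weight concentrates near the sign vectors of the polytope, if there are any. For $\alpha=0$ it disappears. Appendix C gives the reduction.

## 6 DISCUSSION AND LIMITATIONS

The determinant exponent has two roles. It sets the statistical cost of width, and it sets the worst-case relaxation rate of the posterior. Its sign separates hard inference from rapid mixing.

The mixing statements concern continuous time with unit noise per weight. We do not analyze discretization, whose cost depends on width and on the smoothness of the loss. The mean $\bar A$ itself varies with $m$, so (1) does not assert monotonicity in width for a fixed data set. Hardness uses designed inputs and makes no claim about Gaussian designs. The additive gap $2/d$ in Proposition 4.1 remains open for $m\ge d+2$.

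## A THE KERNEL COMPARISON

### A.1 Moment maps

Let $U$ be smooth on a Euclidean space, with $\nabla^2U\succeq\epsilon I$ for some $\epsilon>0$. Let $\nu\propto e^{-U}$ have mean $\bar x$. We use three published facts.

1. There is a convex $\psi$ such that $\xi\mapsto x=\bar x+\nabla\psi(\xi)$ pushes the probability density $e^{-\psi}$ to $\nu$ (Cordero-Erausquin & Klartag, 2015). It is finite, with $\nabla^2\psi\preceq\epsilon^{-1}I$ (Klartag, 2014, Remark 3.5; Fathi, 2019, Cor. 2.4).
2. A monotone transport between everywhere positive, locally Hölder densities is a diffeomorphism with one more derivative than the densities (Cordero-Erausquin & Figalli, 2019). By iteration, $\psi$ is smooth and $\nabla^2\psi\succ0$.
3. With metric $\nabla^2\psi$ and measure $e^{-\psi}$, the Bakry–Émery curvature is at least $1/2$ (Kolesnikov, 2014; Kolesnikov & Milman, 2016, Thm. 2.4).

Put $\tau(x)=\nabla^2\psi(\xi)$. In $x$-coordinates the metric is $\tau^{-1}\succeq\epsilon I$, so it is complete. The Bakry–Émery criterion and the Brascamp–Lieb inequality for $e^{-\psi}$ give, for compactly supported Lipschitz $f$,

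$$\operatorname{Ent}_\nu f^2\le4\,\mathbb E_\nu\langle\nabla f,\tau\nabla f\rangle,\qquad \operatorname{Var}_\nu f\le\mathbb E_\nu\langle\nabla f,\tau\nabla f\rangle.\tag{7}$$

The transport equation is $\log\det\nabla^2\psi=-\psi+U(\bar x+\nabla\psi)+\text{const}$. Define

$$\mathcal L=\operatorname{Tr}(\tau^{-1}\nabla_\xi^2)-\langle\nabla U(x),\nabla_\xi\rangle.$$

One differentiation of the transport equation gives $\mathcal L\nabla\psi=-\nabla\psi$. By the chain rule,

$$\mathcal L=\operatorname{Tr}(\tau\nabla_x^2)-\langle x-\bar x,\nabla_x\rangle.\tag{8}$$

Fix $H\ne0$ and put $u=\langle H,\tau H\rangle$. Two differentiations in the $\xi$-direction $H$ give

$$(\mathcal L+1)u=\nabla^2U(\tau H,\tau H)+\|\tau^{-1/2}(\partial_H\nabla^2\psi)\tau^{-1/2}\|_{\rm HS}^2.$$

Bound the last norm below by the absolute Rayleigh quotient at $\tau^{1/2}H$. Since $\partial_H^3\psi=\langle\tau H,\nabla_xu\rangle$,

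$$(\mathcal L+1)u\ge\nabla^2U(\tau H,\tau H)+\frac{\langle\tau H,\nabla_xu\rangle^2}{u^2}.\tag{9}$$

### A.2 Smooth approximations

Fix $R>d$. Choose a smooth convex $b:\mathbb R\to\mathbb R$ equal to $-\log a$ for $a\ge e^{-R-4}$. The function $\omega(A)=\|A\|_F^2+\operatorname{tr}b(A)$ is smooth on $\mathbb S$, with $\nabla^2\omega\succeq2I$. We have $a^2+b(a)>0$ everywhere, and $b(a)\ge R+4$ for $a\le e^{-R-4}$. Hence, for $s\le R+3$,

$$\{\omega\le s\}=K_s:=\{A\succ0:\|A\|_F^2-\log\det A\le s\}.$$

The sets $K_s$ are compact and convex, and they exhaust the open cone.

Approximate $V$ uniformly on $K_R$ by a smooth $\tilde V$ on $\mathbb S$ with $\nabla^2\tilde V\succeq\epsilon I$. A soft maximum of finitely many supporting affine functions, plus a small quadratic, suffices. Let $\chi$ be smooth and convex, zero on $(-\infty,0]$ and positive elsewhere, with $\chi'(1)\ge1$. Set

$$U_k=\tilde V+\alpha\operatorname{tr}b(A)+k\chi(\omega-R).$$

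Then $\nabla^2U_k\succeq\epsilon I$. Also $\nabla^2U_k(X,X)\ge\mathcal G_A(X)$, where

$$\mathcal G_A(X)=\begin{cases}\alpha\operatorname{tr}(A^{-1}XA^{-1}X),&A\in K_{R+1},\\ 2k\|X\|_F^2,&A\notin K_{R+1}.\end{cases}$$

By dominated convergence, the laws $\mu_k\propto e^{-U_k}$ converge in total variation to the law proportional to $(\det A)^\alpha e^{-\tilde V}\mathbf 1_{K_R}$. Their means $\bar A_k$ converge too, so $\bar A_k\in K_{R+1}$ for large $k$.

Choose a smooth cutoff $0\le\zeta\le1$ equal to one on $K_{R+2}$ and zero outside $K_{R+3}$. Put $\Phi(A)=\zeta(A)A+(1-\zeta(A))I$. This map takes values in $K_{R+3}$ and is constant outside that set.

### A.3 The maximum principle

**Lemma A.1 (Wishart comparison).** *Let $\tau$ be the kernel of $\mu_k$. For all sufficiently large $k$, all $A,H\in\mathbb S$ and all unit vectors $v$,*

$$\langle H,\tau(A)H\rangle\le\alpha^{-1}\operatorname{tr}(\Phi(A)H\bar A_kH)\qquad(\alpha>0),\tag{10}$$

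$$\langle vv^\top,\tau(A)vv^\top\rangle\le(v^\top\Phi(A)v)(v^\top\bar A_kv)\qquad(\alpha\ge0).\tag{11}$$

*Proof.* The positive constants $c_0,C_0$ below do not depend on $k$. Since $\tau\preceq\epsilon^{-1}I$, Equation (8) bounds $(\mathcal L+1)\Phi$ uniformly. For $\ell(A)=\|A-\bar A_k\|_F^2$ it gives $(\mathcal L+1)\ell=2\operatorname{Tr}\tau-\ell\le C_0$.

*The supersolution.* Suppose $\alpha>0$, and put $S_AH=\frac12(\Phi H\bar A_k+\bar A_kH\Phi)$. This operator is self-adjoint, with $c_0I\preceq S_A\preceq C_0I$. We claim that for large $k$,

$$\alpha(\mathcal L+1)\langle H,SH\rangle\le\mathcal G_A(S_AH).\tag{12}$$

Outside $K_{R+1}$, the left side is at most $C_0\|H\|_F^2$ and the right side is at least $2kc_0^2\|H\|_F^2$. On $K_{R+1}$, Equation (8) shows that the left side equals $\alpha\operatorname{tr}(\bar A_kH\bar A_kH)$. With $M=A^{1/2}H\bar A_kA^{-1/2}$, the right side is

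$$\alpha\big\|\tfrac12(M+M^\top)\big\|_F^2\ge\alpha\operatorname{tr}M^2=\alpha\operatorname{tr}(\bar A_kH\bar A_kH).$$

This proves (12).

*The comparison.* Fix such a $k$, and let $\theta=\sup_{A,H\ne0}\langle H,\tau H\rangle/\langle H,SH\rangle$, which is finite and positive. For $\eta>0$, the maximum

$$\theta_\eta=\max_{A,\ \|H\|_F=1}\frac{\langle H,\tau(A)H\rangle-\eta\ell(A)}{\langle H,S_AH\rangle}$$

is attained at some $(A_\eta,H_\eta)$. As $\eta\downarrow0$, we have $\theta_\eta\to\theta$ and $\eta\ell(A_\eta)\le C_0(\theta-\theta_\eta)\to0$.

The operator $\theta_\eta S_A+\eta\ell(A)I-\tau(A)$ is PSD for every $A$, and it annihilates $H_\eta$ at $A_\eta$. Thus $\tau H_\eta=\theta SH_\eta+o(1)$ there. Its quadratic form at $H_\eta$, viewed as a function of $A$, attains its minimum value zero at $A_\eta$. Applying $\mathcal L+1$ at that point therefore gives a nonnegative number.

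Put $g_\eta=\mathcal G_{A_\eta}(S_{A_\eta}H_\eta)$. For fixed $k$, the forms $\mathcal G_A$ are uniformly bounded and uniformly positive definite. Equations (9) and (12) give

$$\theta^2g_\eta\le\frac\theta\alpha g_\eta+o(1).$$

Since $g_\eta$ is bounded away from zero, $\theta\le1/\alpha$. This proves (10).

*Rank-one directions.* Now let $\alpha\ge0$ and $H=vv^\top$. Put $u=\langle H,\tau H\rangle$, $s=v^\top\Phi v$ and $\bar s=v^\top\bar A_kv$. Both $s$ and $\bar s$ lie in $[c_0,C_0]$. Suppose that $\theta:=\sup u/s>\bar s$.

Maximize $(u-\eta\ell)/s$ as above. At the maximizer $A_\eta$ we have $\eta\ell\to0$, and hence $\|\eta\nabla\ell\|_F^2=4\eta^2\ell\to0$. At that point,

$$u=\theta s+o(1),\qquad\nabla u=\theta\nabla s+o(1),\qquad(\mathcal L+1)u\le\theta(\mathcal L+1)s+o(1).$$

If $A_\eta\in K_{R+1}$, then $\nabla s=H$ and $(\mathcal L+1)s=\bar s$. The last term of (9) gives $\theta^2\le\theta\bar s+o(1)$, which is impossible for small $\eta$.

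If $A_\eta\notin K_{R+1}$, the first term of (9) is at least $2ku^2$. Thus $2kc_0^2\theta^2\le C_0\theta+o(1)$. Since $\theta>c_0$, this is also impossible once $2kc_0^3>C_0$. This proves (11). ∎

### A.4 Proof of Theorem 3.1

Write $H=\sum_ih_iv_iv_i^\top$ in an orthonormal eigenbasis. The triangle inequality for the norm defined by $\tau$, followed by (11) and Cauchy–Schwarz, gives

$$\langle H,\tau H\rangle\le\Big(\sum_i|h_i|\sqrt{v_i^\top\Phi v_i}\sqrt{v_i^\top\bar A_kv_i}\Big)^2\le\operatorname{tr}(\Phi H^2)\operatorname{tr}\bar A_k.$$

Apply (7) to $\zeta f$ under $\mu_k$, and insert either this bound or (10). Let $k\to\infty$, and then let $\tilde V\to V$ uniformly on $K_R$. We obtain (5), (6) and their variance versions for $\mu$ conditioned on $K_R$, with its own mean.

As $R\to\infty$, that mean tends to $\bar A\succ0$, so it is at most $(1+o(1))\bar A$. The integrands on the right are nonnegative, and the left sides converge because $f$ is bounded. The inequalities for $\mu$ follow. The stated rates follow from (4) and $\operatorname{tr}(AG\bar AG)\le\|\bar A\|_{\rm op}\operatorname{tr}(AG^2)$. ∎

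## B THE ROTATIONAL DIRECTIONS

This appendix proves Theorem 3.2. Right invariance gives $\operatorname{Cov}(W)=\bar A\otimes I_m/m$, so linear test functions give the upper bound. For the lower bound, rescale $W$ so that $\kappa=1$. Then $\|\bar A\|_{\rm op}\le m$.

### B.1 Concentration of the singular values

Theorem 3.1 and Herbst's argument give $\pi(\phi\ge\mathbb E\phi+s)\le e^{-s^2/2}$ for every invariant 1-Lipschitz $\phi$. Apply this to $\phi=|W^\top v|$, whose mean is at most $\sqrt m$ for unit $v$. Take $s=3\sqrt m$ and a $1/2$-net of at most $5^d$ unit vectors. A union bound gives $\pi(\|W\|_{\rm op}\le8\sqrt m)\ge1/2$.

Let $D$ be the Frobenius distance to this operator-norm ball. If $a_1\ge\dots\ge a_d$ are the eigenvalues of $A$, then

$$D^2=\sum_i(\sqrt{a_i}-8\sqrt m)_+^2.$$

The function $D$ is invariant and 1-Lipschitz. It vanishes with probability at least $1/2$ and has variance at most $1/2$, so $\mathbb ED\le1$. Concentration now gives

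$$\mathbb Ee^{D^2/8}\le C.\tag{13}$$

### B.2 An inequality on each orbit

For a test function $F$, put $g=\mathbb E[F^2\mid A]^{1/2}$ and $\mathcal E=\mathbb E[\|\nabla F\|_F^2\mid A]$. Since $m>d$, conditional expectation given $A$ is the average over right multiplication by $\mathrm{SO}(m)$. This group acts by isometries, so $\|\nabla g\|_F^2\le\mathcal E$ and $\|\nabla\mathbb E[F\mid A]\|_F^2\le\mathcal E$.

**Lemma B.1.** $\operatorname{Ent}(F^2\mid A)\le C\mathcal E+CD^2g^2$.

*Proof.* We use two standard inequalities. First, on every unit sphere $S^j$ with $j\ge1$,

$$\operatorname{Ent}\phi^2\le C\|\phi\|_2\|\nabla\phi\|_2.\tag{14}$$

For $j\ge2$ and $\|\phi\|_2=1$, Bakry et al. (2014, Thm. 6.8.1) give

$$\operatorname{Ent}\phi^2\le\frac j2\log\Big(1+\frac{4\|\nabla\phi\|_2^2}{j(j-1)}\Big),$$

and (14) follows from $\log(1+x)\le\sqrt x$. On the circle, use $\operatorname{Ent}\phi^2\le\sup\phi^2-\mathbb E\phi^2\le C\|\phi\|_2\|\phi'\|_2$.

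Second, Haar measure on $\mathrm{SO}(j)$ has log-Sobolev rate at least $cj$ in the Frobenius metric (Meckes, 2019, Ch. 5).

Take $A$ diagonal and put $\phi(Q)=F([A^{1/2},0]Q)$ for $Q\in\mathrm{SO}(m)$. For $i<j$, let $\partial_{ij}$ differentiate along the rotation of rows $i$ and $j$ of $Q$. The corresponding velocities of $W$ are mutually orthogonal. Their squared lengths are at most $2a_i$ for $i\le d$, and zero for $i>d$. Bessel's inequality gives

$$\sum_{i\le d}\frac{\mathcal E_i}{a_i}\le2\mathcal E,\qquad\mathcal E_i=\mathbb E_Q\sum_{j>i}(\partial_{ij}\phi)^2.\tag{15}$$

Reveal the rows $q_1,\dots,q_k$ of $Q$ in order, where $k\le d$. Given its predecessors, $q_i$ is uniform on a sphere of dimension $m-i\ge1$. Put $\phi_i^2=\mathbb E[\phi^2\mid q_1,\dots,q_i]$. Rotating $q_i$ toward a unit vector $v\perp q_1,\dots,q_i$ transports the conditional law of $Q$, and it changes $\phi$ at rate $\sum_{j>i}\langle v,q_j\rangle\partial_{ij}\phi$. By Cauchy–Schwarz, the spherical gradient of $\phi_i$ has mean square at most $\mathcal E_i$.

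Apply the chain rule for entropy. Use (14) for each revealed row, and the inequality on $\mathrm{SO}(m-k)$ for the remaining rows:

$$\operatorname{Ent}\phi^2\le C\sum_{i\le k}g\sqrt{\mathcal E_i}+\frac C{m-k}\sum_{k<i\le d}\mathcal E_i.\tag{16}$$

Let $k_0$ count the eigenvalues exceeding $256m$. Then $\sum_{i\le k_0}a_i\le4D^2$. Choose $k=k_0$ if $k_0\le m/2$, and $k=d$ otherwise. In both cases $\sum_{i\le k}a_i\le8D^2$, and (15) bounds the last term of (16) by $C\mathcal E$. For the first term, use $g\sqrt{\mathcal E_i}\le\mathcal E_i/a_i+a_ig^2$ and (15). ∎

### B.3 Completion of Theorem 3.2

The variational formula for entropy and (13) give $\mathbb ED^2g^2\le8\operatorname{Ent}g^2+C\mathbb EF^2$. Theorem 3.1 gives $\operatorname{Ent}g^2\le2\mathbb E\mathcal E$. By Lemma B.1,

$$\operatorname{Ent}F^2=\operatorname{Ent}g^2+\mathbb E\operatorname{Ent}(F^2\mid A)\le C\mathbb E\mathcal E+C\mathbb EF^2.\tag{17}$$

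It remains to remove the last term. Put $g_0^2=\operatorname{Var}(F\mid A)$. The gradient bounds of Section B.2, applied to $F-\mathbb E[F\mid A]$, give $\|\nabla g_0\|_F^2\le4\mathcal E$. On $\{D=0\}$, linearizing Lemma B.1 around constants gives $g_0^2\le C\mathcal E$. This event has probability at least $1/2$, so Theorem 3.1 yields

$$\mathbb Eg_0^2\le5\operatorname{Var}g_0+4\,\mathbb E[g_0^2\mathbf 1_{\{D=0\}}]\le C\mathbb E\mathcal E.$$

Hence $\operatorname{Var}F=\operatorname{Var}\mathbb E[F\mid A]+\mathbb Eg_0^2\le C\mathbb E\mathcal E$. Apply (17) to $F-\mathbb EF$ and use Rothaus's inequality (Bakry et al., 2014, Sec. 5.1):

$$\operatorname{Ent}F^2\le\operatorname{Ent}(F-\mathbb EF)^2+2\operatorname{Var}F\le C\,\mathbb E\|\nabla F\|_F^2.\qquad\square$$

## C HARDNESS AT SQUARE WIDTH

### C.1 The data

Fix integers $N\ge2$ and $L\ge1$, and put $d=2N(L+1)$. Let $\Gamma$ have $N$ columns and at most $d$ rows. Each row has at most four nonzero entries, all equal to $\pm1$. Call $z^*\in\{\pm1\}^N$ a *solution* if $\Gamma z^*=0$ and $z_1^*=1$.

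Write $B(t)=\begin{pmatrix}2&t\\t&2\end{pmatrix}$. For $z\in\mathbb R^N$, define

$$A(z)=B(4z_1-2)\oplus\bigoplus_{i=2}^NB(2z_i)\ \oplus\ \bigoplus_{i=1}^NB(z_i)^{\oplus L}.$$

Index the first $N$ blocks by $(i,0)$ and the others by $(i,j)$, $1\le j\le L$. Then $A(z)\succeq0$ exactly when $z\in[0,1]\times[-1,1]^{N-1}$. The teacher is $A_*=A(0)$.

For $A\in\mathbb S$, let $t_{ij}$ be the off-diagonal entry of block $(i,j)$ of $A-A_*$. Put $z_i=t_{i1}$ and $E=A-A(z)$. The pair $(z,E)$ is an affine coordinate system, with $E$ ranging over the matrices that vanish at the $N$ entries defining $z$.

Use the following inputs, labeled by $A_*$:

- the zero vector and every basis vector $e_a$;
- every $e_a+e_b$ with $a$ and $b$ in different blocks;
- for each linear form $\sum c_{ij}t_{ij}$ in the list below, the vector with coordinates $(1,c_{ij})$ in block $(i,j)$.

The forms are $t_{10}-4z_1$, then $t_{i0}-2z_i$ for $i\ge2$, then $t_{ij}-z_i$ for $j\ge2$, and finally the coordinates of $\Gamma z$.

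Let $\mathcal Q(A)$ be the sum over these inputs of the squared residuals $x^\top(A-A_*)x-\operatorname{tr}(A-A_*)$. The first two groups of residuals determine the diagonal and cross-block entries of $E$. Each residual in the last group is twice its linear form plus a combination of those entries. Thus the residuals and $(E,\Gamma z)$ are linear functions of each other, with polynomially bounded coefficients. For a fixed power $P$ of $d$,

$$P^{-1}\delta^2\le\mathcal Q\le P\delta^2,\qquad\delta^2=\|E\|_F^2+|\Gamma z|^2.\tag{18}$$

Repeat each observation $n_0=4Pd^8$ times. By (2), the posterior density of $(z,E)$ is proportional to $hw$, where

$$h=e^{-n_0\mathcal Q/4},\qquad w=(\det A)^{-1/2}e^{-\operatorname{tr}A/2}\mathbf 1_{\{A\succ0\}}.$$

Define the tube $\mathcal T=\{\delta\le d^{-2}\}$ and the bad set $\mathcal B=\mathcal T^c\cup\{\min_i|z_i|\le7/8\}$.

### C.2 Posterior mass near solutions

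**Lemma C.1.** *Let $d$ be sufficiently large and let $z^*$ be a solution. Then*

$$\mu(\|z-z^*\|_\infty\le2/d)\ge d^{-CN^2},\qquad\mathbb E_\mu[(1+\operatorname{tr}A)\mathbf 1_{\mathcal B}]\le d^{CN^2}e^{-cL}.$$

*Proof.* For fixed $z$, the function $h$ is Gaussian in $E$, and its quadratic part does not depend on $z$. Therefore

$$\int h\,\mathrm dE=\mathcal Z\max_Eh\le\mathcal Z,$$

where $\mathcal Z$ is independent of $z$. By (18), $\mathcal Z\ge e^{-O(d^2\log d)}$. We compare all masses with $M=\mathcal Ze^{-d}3^{-NL/2}$.

*Outside the tube.* Here $h\le e^{-d^4}$. The Wishart normalization gives $\int(1+\operatorname{tr}A)w\le e^{O(d^2\log d)}$. The integral of $(1+\operatorname{tr}A)hw$ over $\mathcal T^c$ is thus at most $Me^{-d}$.

*Inside the tube.* Positivity of $A$ implies $A(z)\succ-d^{-2}I$. Hence $|z_i|\le1+d^{-2}$, $z_1\ge-d^{-2}$ and $\|A\|_{\rm op}\le4+2d^{-2}$.

Let $A_0$ be the leading $2N\times2N$ block of $A$, and let $A_1$ be the complementary principal block. The Schur complement $\Sigma$ of $A_1$ satisfies $0\prec\Sigma\preceq5I$. The eigenvalues of $A_1$ are within $d^{-2}$ of the numbers $2\pm z_i$, and $\operatorname{tr}A=2d+O(1)$. Up to universal factors,

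$$w\asymp e^{-d}(\det\Sigma)^{-1/2}\prod_i(4-z_i^2)^{-L/2}.\tag{19}$$

*Upper bound.* Fix all entries outside $A_0$, which also fixes $z$. Then $\Sigma$ is a translate of $A_0$, and the Wishart normalization gives

$$\int_{0\prec\Sigma\preceq5I}(\det\Sigma)^{-1/2}\,\mathrm d\Sigma\le d^{O(N^2)}.$$

As a function of $A_0$, the factor $h$ is Gaussian in $O(N^2)$ variables with polynomially bounded precision. So $\max_{A_0}h\le d^{O(N^2)}\int h\,\mathrm dA_0$. Integrating over the remaining entries of $E$ gives

$$\int\mathbf 1_{\mathcal T}\,hw\,\mathrm dE\le d^{O(N^2)}M\prod_i\Big(\frac3{4-z_i^2}\Big)^{L/2}.$$

On the possible range of $z$, the product is $O(1)$. It is $O(e^{-cL})$ if some $|z_i|\le7/8$. Thus the total mass is at most $d^{O(N^2)}M$, and the mass of $\mathcal B$ weighted by $1+\operatorname{tr}A$ is at most $d^{O(N^2)}Me^{-cL}$.

*Lower bound.* Consider a cube centered at $(1-1/d)z^*$. Since $\Gamma z^*=0$, its side can be chosen as a fixed negative power of $d$ so that, throughout the cube,

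$$\|z-z^*\|_\infty\le2/d,\qquad A(z)\succeq I/d,\qquad n_0\mathcal Q(A(z))\le1.$$

For such $z$, every point of the tube is positive definite, and $\int h\,\mathrm dE\ge e^{-1/4}\mathcal Z$. The part of this integral outside the tube is at most

$$e^{-d^4/2}\int h^{1/2}\,\mathrm dE\le e^{-d^4/2}2^{d^2}\mathcal Z\le\mathcal Z/4.$$

Use (19), $\det\Sigma\le5^{2N}$ and $NL\le d$. The cube then has mass at least $d^{-O(N)}M$. Normalization proves both claims. ∎

Outside $\mathcal B$, a positive definite $A$ has $\|z-\operatorname{sign}z\|_\infty\le1/8$ and $z_1>0$. Each coordinate of the integer vector $\Gamma\operatorname{sign}z$ then has absolute value at most $1/2+d^{-2}<1$. So $\operatorname{sign}z$ is a solution.

### C.3 Proof of Theorem 5.1

**(a)** Take $N=2$ and no equations, so $d=4(L+1)$. Both $(1,1)$ and $(1,-1)$ are solutions. Let $F$ be $z_2$ clipped to $[-1/2,1/2]$, an invariant function of $W$. Lemma C.1 gives $\operatorname{Var}F\ge d^{-C}$. Since $z_2$ is the inner product of two rows of $W$, we have $\|\nabla F\|_F^2\le\mathbf 1_{\mathcal B}\operatorname{tr}A$. Hence $\lambda_{\rm inv}\le d^Ce^{-cL}$, which is exponentially small in $d$. The same lemma and the norm bound in the tube give $\|\bar A\|_{\rm op}\le4+o(1)$.

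**(b)** Positive one-in-three satisfiability is NP-complete (Schaefer, 1978). Given a formula with variables $z_2,\dots,z_N$ and $J$ clauses, encode each clause $\{i,j,k\}$ as

$$z_1+z_i+z_j+z_k=0.$$

Solutions are exactly the satisfying assignments, with $+1$ meaning true. Take $L=(N+J)^3$. The data have polynomial size, and $d^{CN^2}e^{-cL}\to0$ as $N+J\to\infty$.

Suppose a solution exists. For $i=2,\dots,N$, estimate the entry $\mathbb Ez_i$ of $\bar A$ to within $1/4$, and let $s\in\{\pm1\}$ be the sign of the estimate. Some solution has $z_i^*=s$, since otherwise Lemma C.1 would give $s\,\mathbb Ez_i\le-7/8+o(1)$. Append the equation $z_i-sz_1=0$, rebuild the data, and continue. The assumptions on $\Gamma$ remain valid, and after $N-1$ steps the chosen signs form a solution. Running this procedure on an arbitrary formula and checking its output decides satisfiability.

**(c)** Use the initial data set from (b). If the formula is satisfiable, an approximate sample lies outside $\mathcal B$ and is positive definite with probability at least $3/4-o(1)$. Entrywise errors of $1/8$ do not change $\operatorname{sign}z$ there, so the sample yields a satisfying assignment. Checking that assignment gives a polynomial-time algorithm with one-sided error, and $\mathrm{NP}=\mathrm{RP}$ follows. ∎
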